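# The Communication Cost of Anticipation in Networked Multi-Leader Multi-Follower Games with Large Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Stackelberg leader decides while anticipating how the followers will respond. Under a clustered information structure each leader reaches only its own followers, so anticipation has to be paid for with messages. We determine this cost in bits for large clusters. Consider $m\ge3$ leaders with $d$ variables each, clusters of $n\ge md$ follower variables, data bounded by a fixed power of $n$, and a strongly monotone pseudo-gradient with condition number $\kappa$. Suppose that $n$ and $\kappa$ exceed absolute constants and that $\min\{d,\kappa\}\le n^c$ for a small absolute constant $c>0$. We prove that every randomized protocol reaching a fixed small accuracy on all such linear-quadratic games sends, in the worst case,
$$\Omega\big(s(m-s)\,n\min\{d,\kappa\}\log n\big)$$
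bits between any $s$ clusters and the remaining ones. The form of the messages and the local computation are unrestricted. A deterministic algorithm matches the bound for linear-quadratic games, and for general smooth games when $\kappa\le d$. It does so up to a constant factor on every cut of a complete graph and on every link of a tree. On any connected graph its total traffic is optimal within a factor $O(\log m)$.

## I. Introduction

In a multi-leader multi-follower (MLMF) Stackelberg game, several leaders compete and a population of followers reacts to their decisions. Such games describe microgrids that serve consumers and operators that serve mobile users. At a Stackelberg equilibrium (SE), every leader is optimal once the followers' reaction is taken into account.

Gradient methods account for this reaction by implicit differentiation. With a single leader the full sensitivity matrix of the followers is never needed, since one adjoint vector per iteration is enough [2]. With several leaders, each has its own adjoint vector.

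Chen and Yi [1] introduced a clustered information structure for these games, in which a leader talks only to its own followers and to neighboring leaders. Their algorithm estimates the entire sensitivity matrix by consensus in every outer iteration. This leaves open how much of that exchange is necessary. Sketching, in-network aggregation, or the reuse of earlier messages might make competing leaders as cheap as a single one.

Existing lower bounds do not decide the matter. The bit bounds of [3], [4] for distributed optimization are of the order of the length of the answer, and [4] leaves the dependence on the condition number open. Bounds for linear systems and regression appear in [5], [6]; the quadratic bound for linear systems in [5] concerns exact solutions. Bounds that grow with the condition number are known for matrix-vector queries [7], [8] and for gradient-span methods in distributed saddle problems [9], but these models restrict the algorithm. Finite bit rates for Nash equilibrium seeking are studied in [10]. None of these works charges for anticipation.

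The contributions are as follows. They hold in the range of parameters given in the abstract and in Theorems 2 and 3.

1. We prove a lower bound for all randomized protocols. Across any cut, the traffic is as large as if every leader exchanged order $\min\{d,\kappa\}$ numbers with every follower variable on the other side. For $\kappa\ge d$, this is the cost of transmitting the sensitivity matrix. For $\kappa\le d$, it is the cost of one adjoint vector per leader in each of $\kappa$ iterations.
2. We give a matching algorithm for linear-quadratic games, and for general smooth games when $\kappa\le d$. This determines the optimal traffic on complete graphs and trees, and within $O(\log m)$ on all graphs. It also shows that, for $\kappa\le d$, competing leaders can need a factor of order $m$ more communication than leaders with a common cost.

The lower bound is the main result. Its hard games have a monotonicity modulus that is polynomially smaller than the Lipschitz constants of the individual costs. We claim nothing for the subclass in which these constants are comparable.

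The proof shows that a Gaussian integration-by-parts identity survives communication in most directions. Several ingredients are borrowed. Hiding a small singular value in the unexplored block of a Gaussian matrix is the idea of Braverman, Hazan, Simchowitz and Woodworth [7]. Conditioning on one party's early coordinates and the other's late coordinates, and the direct sum, follow [11], [12]. The use of a product of two small biases is in the spirit of Gap-Hamming bounds [13]. The interpolation in Appendix F is Barbour's form of Stein's method [14], and the passage from cuts to networks follows [15].

Section II formulates the problem and Section III presents the algorithm. Section IV states the results, Section V gives examples, and Section VI concludes. Proofs are in the Appendix.

### A. Notation and Preliminaries

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $\sigma_{\min}$ for the least singular value. The orthogonal projector onto a subspace $\mathcal U$ is $P_{\mathcal U}$, and $e_1$ is the first unit vector. Entropy $\mathsf H$, mutual information $\mathsf I$ and divergence $\mathrm{KL}$ are measured in nats. We use two standard facts.

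**(F1)** Let two parties with private inputs $G$ and $Z$ run a protocol with transcript $\Pi$, public coins included. Let $R$ contain their common input, and let $(G,Z,R)$ be independent of all coins. Then $\mathsf I(G;Z\mid R,\Pi)\le\mathsf I(G;Z\mid R)$. This follows from the rectangle property of protocols; see [12].

**(F2)** For probability measures $Q,P$ and bounded $f$, $\ \mathbb E_Qf\le\mathrm{KL}(Q\|P)+\ln\mathbb E_Pe^f$.

## II. Problem Formulation

### A. MLMF Stackelberg Games

There are $m\ge3$ leaders. Leader $j$ chooses $x^j$ in the unit ball $\Omega_j\subset\mathbb R^d$, and $\Omega=\prod_j\Omega_j$. Follower $i$ minimizes $s^i(y^i,x)$ without constraints. The followers form clusters $\mathcal P_1,\dots,\mathcal P_m$. The decisions in $\mathcal P_h$ are stacked in $y^h\in\mathbb R^n$, and $n\ge md$ throughout.

Let $y^*(x)$ be the collective best response. Leader $j$ minimizes $\Phi^j(x)=\theta^j(x,y^*(x))$ over $x^j$. The pseudo-gradient is $\Psi=\mathrm{col}(\Psi^j)$, where $\Psi^j=\nabla_{x^j}\Phi^j$.

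**Assumption 1.** Each $s^i$ is twice continuously differentiable and strongly convex in $y^i$. Each $\nabla\theta^j$ is $n^5$-Lipschitz. The quantities $\|\nabla\theta^j(0,0)\|$, $\|y^*(0)\|$ and $\sup_\Omega\|Dy^*\|_{\rm op}$ are at most $n^5$.

**Assumption 2.** On $\Omega$, the map $\Psi$ is $1$-strongly monotone and $\kappa$-Lipschitz, where $1\le\kappa\le n^5$.

Under these assumptions $\Phi^j$ is convex in $x^j$. The game has a unique SE $(x^\diamond,y^*(x^\diamond))$, where $x^\diamond$ solves the variational inequality $\mathrm{VI}(\Omega,\Psi)$. A game is *linear-quadratic* (LQ) if all costs are quadratic polynomials.

### B. Networked Games and Protocols

Node $j$ consists of leader $j$ and its cluster. It knows $\theta^j$ and the costs $s^i$ for $i\in\mathcal P_j$.

**Assumption 3.** The nodes communicate over a connected undirected graph $\mathcal G$.

A *protocol* runs for finitely many rounds. Each message is a word of a prefix-free binary code determined by the earlier messages on its link. Local computation, communication inside a cluster, and shared random coins are free. At the end, node $j$ outputs $\hat x^j$.

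**Definition 1.** A protocol is *$\varepsilon$-accurate* on a class of games if $\|\hat x-x^\diamond\|\le\varepsilon\sqrt m$ holds with probability at least $2/3$ for every game in the class.

For a set of nodes $\mathcal S$, let $\mathrm{bits}(\mathcal S)$ be the worst-case number of bits sent between $\mathcal S$ and its complement. For a link $e$, let $\mathrm{bits}(e)$ be the worst-case number sent over $e$. Decisions of other players are learned through messages. Remark 2 treats the case in which they are observed, as they are in [1].

## III. Algorithm Design

Let $Z^{hj}(x)\in\mathbb R^{n\times d}$ be the derivative of the response of cluster $h$ with respect to $x^j$. Node $h$ can compute it by implicit differentiation. The chain rule gives
$$\Psi^j(x)=\nabla_{x^j}\theta^j+\sum_{h=1}^mZ^{hj}(x)^\top\nabla_{y^h}\theta^j,\tag{1}$$
evaluated at $(x,y^*(x))$. The two factors of each summand are held by different nodes. One can therefore move either the adjoint vector $\nabla_{y^h}\theta^j$ or the matrix $Z^{hj}$, and Algorithm 1 has one mode for each choice.

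The bracket $[\cdot]$ rounds each entry toward zero to a multiple of $\delta=\varepsilon n^{-b_0}$, where $b_0$ is a large absolute constant. Every message follows a shortest path.

**Algorithm 1.** Start at $x=0$ and put $\beta=1/(2\kappa)$. Repeat the extragradient step [16]
$$\bar x=\mathrm{proj}_\Omega(x-\beta\hat\Psi(x)),\qquad x\leftarrow\mathrm{proj}_\Omega(x-\beta\hat\Psi(\bar x))$$
$\lceil8\kappa\ln(2/\varepsilon)\rceil$ times, where $\hat\Psi$ is obtained in one of two ways.

*Adjoint mode.* To evaluate $\hat\Psi(x)$, do the following for all $j,h$.

1. Node $j$ sends $[x^j]$ to $h$.
2. Node $h$ sends its rounded response $[y^h]$ at $[x]$ to $j$.
3. Node $j$ sends $g^{jh}=[\nabla_{y^h}\theta^j([x],[y])]$ to $h$.
4. Node $h$ returns $[Z^{hj}([x])^\top g^{jh}]$, and node $j$ forms (1).

*Matrix mode (LQ games).* Here cluster $h$ responds with $Z^hx+y_0^h$, where $Z^h=[Z^{h1},\dots,Z^{hm}]$. Do the following once, for all $j,h$.

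1. Node $h$ sends $[Z^{hj}]$ to $j$.
2. Node $j$ writes the right side of (1) as an affine function of $(x,y)$ and sends $h$ the rounded coefficient $Q^{jh}\in\mathbb R^{d\times n}$ of $y^h$.
3. Node $h$ returns $[Q^{jh}Z^h]$ and $[Q^{jh}y_0^h]$.
4. Node $j$ sends every node the rounded coefficients of the resulting affine map $\hat\Psi^j$. Each node then iterates locally.

## IV. Main Results

### A. Upper Bound Analysis

**Theorem 1.** Suppose Assumptions 1–3 hold and $0<\varepsilon<1$. Algorithm 1 returns $\hat x$ with $\|\hat x-x^\diamond\|\le\varepsilon\sqrt m$. The number of bits that one node addresses to another is

- $O(n\kappa\log(2/\varepsilon)\log(n/\varepsilon))$ in the adjoint mode;
- $O(nd\log(n/\varepsilon))$ in the matrix mode, which applies to LQ games.

*Proof:* See Appendix A. ∎

### B. Lower Bound Analysis

We first study a two-party problem that models one pair of leaders facing $p$ followers. Fix $\eta=10^{-5}$. Let $r,K,t$ be positive integers with
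$$K\ge K_0,\qquad r\le K,\qquad K^a\le t\le e^K,\tag{2}$$
where $K_0$ and $a$ are sufficiently large absolute constants. Put
$$D=2r,\qquad p=t^6,\qquad \tau=t^{3/4},\qquad \rho=\sqrt r/\eta .$$
The symbol $O^*(f)$ denotes a quantity bounded in absolute value by $K^bf$, where the absolute constant $b$ does not depend on $a$ or $K_0$.

Let $M$ be a standard Gaussian $r\times r$ matrix, and set
$$\mathcal J(M)=\begin{pmatrix}0&M\\-M^\top&0\end{pmatrix},\qquad X=\mathcal J(M)+K^{-2}\Xi .$$
Here $\Xi$ is an independent standard Gaussian in the orthogonal complement of the range of $\mathcal J$ in $\mathbb R^{D\times D}$. Thus $M=(X_{12}-X_{21}^\top)/2$ in $r\times r$ blocks. The matrix $X$ has a Gaussian density $\nu$, whose covariance operator $V$ has eigenvalues $2$ and $K^{-4}$.

Independently of $X$, draw $Z,G\in\{-K,\dots,K\}^{p\times D}$ with independent uniform entries, and denote their rows by $z_i,g_i\in\mathbb R^D$. Alice receives $G$, Bob receives $Z$, and both receive
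$$C=Z^\top G-\tau X.\tag{3}$$
Alice must estimate
$$u(M)=\sqrt r\,(I+\rho^2MM^\top)^{-1}e_1 .$$
The *information cost* of a protocol is $\mathrm{IC}=\mathsf I(G;\Pi\mid Z,C)+\mathsf I(Z;\Pi\mid G,C)$.

Split the rows into consecutive blocks of length $t$. Let $T$ be a uniformly random block, independent of everything else. The subscripts $-$ and $+$ refer to the rows before and after $T$. Define
$$W=(T,Z_-,G_+,C,\Pi).$$
Let $P$ be the law of this experiment. Let $\tilde P$ be the law of $(W,Z_T,G_T,X)$ obtained by making $Z_T$, $G_T$ and $X$ independent given $W$, with unchanged conditional marginals.

**Lemma 1 (Near independence).** For every protocol, the laws $P$ and $\tilde P$ of $(W,Z_T,G_T,X)$ satisfy $\|P-\tilde P\|_1=O^*(t^{-5/2})$.

*Proof:* See Appendix B. ∎

For $i\in T$ define innovations in opposite orders,
$$\tilde z_i=z_i-\mathbb E[z_i\mid W,(z_l)_{l\in T,\,l<i}],\qquad \tilde g_i=g_i-\mathbb E[g_i\mid W,(g_l)_{l\in T,\,l>i}].$$
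Let $A_i$ and $B_i$ be their covariance matrices given $W$. Define a positive semidefinite operator on $\mathbb R^{D\times D}$ by
$$\Sigma=\frac1t\sum_{i\in T}\Sigma_i,\qquad \Sigma_i(Y)=A_iYB_i .$$

A *field* is a $W$-measurable $C^2$ map $F:\mathbb R^{D\times D}\to\mathbb R^{D\times D}$. Its norm $\|F\|_{C^2}$ is the supremum, over $W$ and the argument, of $F$ and its first two derivatives. Put
$$\mathcal LF=\operatorname{div}F(X)-\langle V^{-1}X,F(X)\rangle .$$
If $F$ does not depend on $W$, then $\mathbb E\,\mathcal LF=0$ by Gaussian integration by parts. The next lemma says how much of this identity survives communication.

**Lemma 2 (Integration by parts after communication).** For every protocol and every field $F$,
$$\mathbb E\,\mathcal L(\Sigma F)=O^*(t^{-1/4})\,\|F\|_{C^2}.$$

*Proof:* See Appendix C. ∎

**Lemma 3 (Unexplored subspace).** Suppose $\mathrm{IC}\le pr\ln K/100$. There is a $W$-measurable event $\mathcal R$ with $P(\mathcal R)\ge1/2$, and on it a $W$-measurable subspace $\mathcal U\subset\mathbb R^D$ of codimension at most $r/4$, with the following property. If a field $F$ vanishes off $\mathcal R$ and satisfies $F=P_{\mathcal U}FP_{\mathcal U}$, then
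$$\mathbb E\,\mathcal LF=O^*(t^{-1/8})\,\|F\|_{C^2}.$$

*Proof:* See Appendix D. ∎

**Lemma 4 (Gaussian matrices).**

(a) For $s>0$, $P(\|M^{-1}e_1\|\ge s)\le1/s$. The vector $x^0=\sqrt r(I+\rho\mathcal J(M))^{-1}e_1$ has first block $u(M)$, and $\|x^0\|\le\eta\|M^{-1}e_1\|$.

(b) $P(\sigma_{\min}(M)\le2/\rho,\ \|u(M)\|\le11\eta)\le440\eta^2$.

(c) Fix any $M\in\mathbb R^{r\times r}$ and orthogonal projectors $P_1,P_2$ of corank at most $r/4$. Let $M^*=M+P_1(\Gamma-M)P_2$ with $\Gamma$ standard Gaussian. Then $\sigma_{\min}(M^*)\le1/\rho$ with probability at least $\eta/9$.

*Proof:* See Appendix E. ∎

**Proposition 1.** Suppose (2) holds. If Alice's output satisfies $P(\|\hat u-u(M)\|>\eta)\le\eta^2$, then $\mathrm{IC}>pr\ln K/200$.

*Proof:* See Appendix F. ∎

One population of followers can carry an independent copy of this problem for every pair of leaders. This gives the main theorem.

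**Theorem 2.** There are absolute constants $c,\varepsilon_0\in(0,1)$ and $\kappa_0,n_0$ with the following property. Let $m\ge3$, $n\ge\max\{n_0,md\}$ and $\kappa_0\le\kappa\le n^5$. Suppose a protocol is $\varepsilon_0$-accurate on the LQ games that satisfy Assumptions 1 and 2. Then for every set of nodes $\mathcal S$,
$$\mathrm{bits}(\mathcal S)\ \ge\ c\,|\mathcal S|\,(m-|\mathcal S|)\;n\,\min\{d,\kappa,n^c\}\,\log n .$$

*Proof:* See Appendix G. ∎

### C. Optimal Traffic on a Network

Let $\mathcal W(\mathcal G)=\sum_{j<h}\mathrm{dist}(j,h)$ be the Wiener index of $\mathcal G$, and put
$$\mathsf b=n\min\{d,\kappa\}\log n .$$

**Theorem 3.** Let the parameters be as in Theorem 2, let $\min\{d,\kappa\}\le n^c$, and let Assumption 3 hold. Consider $\varepsilon_0$-accurate protocols for the LQ games that satisfy Assumptions 1 and 2. If $\kappa\le d$, one may instead consider all games that satisfy these assumptions.

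1. On a complete graph, the least possible value of $\mathrm{bits}(\mathcal S)$ is $\Theta(|\mathcal S|(m-|\mathcal S|)\mathsf b)$.
2. On a tree, if removing the link $e$ leaves components with $s$ and $m-s$ nodes, the least possible value of $\mathrm{bits}(e)$ is $\Theta(s(m-s)\mathsf b)$.
3. On any connected graph, the least possible value of $\sum_e\mathrm{bits}(e)$ lies between $\Omega(\mathcal W(\mathcal G)\mathsf b/\log m)$ and $O(\mathcal W(\mathcal G)\mathsf b)$.

Algorithm 1 attains all the upper bounds at once, in the adjoint mode if $\kappa\le d$ and in the matrix mode otherwise.

*Proof:* See Appendix H. ∎

## V. Examples

The hypotheses of Theorem 3 are in force in this section.

On a complete graph the optimal total traffic is $\Theta(m^2\mathsf b)$, and Algorithm 1 places $O(\mathsf b)$ bits on each link during its whole run. For comparison, an estimate of the entire sensitivity matrix has $m^2nd$ entries, and the method of [1] sends one over every link in every consensus round. On a path the optimal total is $\Theta(m^3\mathsf b)$, and the middle link needs $\Theta(m^2\mathsf b)$ bits.

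**Remark 1 (The price of competition).** Let $\kappa\le d$. If all leaders have the same cost $\theta$, one evaluation of $\Psi$ needs only a broadcast of $(x,y)$ and the sum over $h$ of the vectors $(Z^h)^\top\nabla_{y^h}\theta$. Along a spanning tree this takes $O(mn)$ numbers per link. The proof of Theorem 1 then gives $O(m\mathsf b)$ bits per link in total. The same bound holds for leaders who drop the anticipation term in (1), provided their operator satisfies Assumption 2. On the middle link of a path, leaders who both compete and anticipate therefore pay a further factor of order $m$.

**Remark 2 (Observed decisions).** Suppose $L$ played profiles $(x,y)$ are announced to everyone for free, with $O(\log n)$ bits per coordinate. The two sides of a cut can simulate these announcements with $O(Lmn\log n)$ bits. On a balanced cut, Theorem 2 thus remains true up to a constant factor unless $L=\Omega(m\min\{d,\kappa\})$.

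## VI. Conclusion

For large clusters and fixed accuracy, the worst-case cost of anticipation in strongly monotone LQ games is of order $\min\{d,\kappa\}$ numbers per leader and follower variable. The same law holds for general smooth games when $\kappa\le d$. No compression or aggregation scheme improves on it across a cut by more than a constant factor.

The exponent $c$ is small and has not been optimized. The dependence on a vanishing accuracy remains open, as does the exact cost of non-quadratic games with $\kappa>d$.

## Appendix

### A. Proof of Theorem 1

By Assumptions 1 and 2 and $md\le n$, all transmitted numbers are at most $n^{O(1)}$ in size. Each therefore takes $O(\log(n/\varepsilon))$ bits. In both modes, each rounding error is amplified by a bounded number of factors of size $n^{O(1)}$. Hence $\|\hat\Psi-\Psi\|\le n^{O(1)}\delta\le\varepsilon/(16\kappa)$ on $\Omega$ when $b_0$ is large.

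Consider an exact step from $x$ to $x^+$. The two projection inequalities and the Lipschitz bound give the standard estimate
$$\|x^+-x^\diamond\|^2\le\|x-x^\diamond\|^2-(1-\beta^2\kappa^2)\|x-\bar x\|^2-2\beta\langle\Psi(\bar x),\bar x-x^\diamond\rangle .$$
The inner product is at least $\|\bar x-x^\diamond\|^2$, and $1-\beta^2\kappa^2\ge\beta$. Hence
$$\|x^+-x^\diamond\|^2\le(1-\beta/2)\|x-x^\diamond\|^2,$$
so the distance contracts by the factor $1-1/(8\kappa)$. Inexact evaluations move $x^+$ by at most $\varepsilon/(16\kappa)$. The final error is thus at most $\varepsilon\sqrt m/2+\varepsilon/2$.

For each ordered pair of nodes, an adjoint evaluation sends $O(n)$ numbers. The matrix mode sends $O(nd+md^2)=O(nd)$ numbers in all. ∎

### B. Proof of Lemma 1

Put $k=D^2\ln(2pK^2+1)=O^*(1)$. Any sum of the matrices $z_ig_i^\top$ over a fixed set of rows has entropy at most $k$.

Since $Z$ and $G$ are independent and $C$ depends on them only through $Z^\top G$,
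$$\mathsf I(G;Z\mid C)\le\mathsf I(G;C\mid Z)\le k.\tag{4}$$
Given $C$, the matrix $X$ is a function of $Z^\top G$. By (F1), therefore, $\mathsf I(G;Z,X\mid C,\Pi)\le2k$.

For each fixed block,
$$\mathsf I(G_T;Z_T,X\mid Z_-,G_+,C,\Pi)\le\mathsf I(G_T;Z,X\mid G_+,C,\Pi).$$
By the chain rule, the right sides sum over the blocks to $\mathsf I(G;Z,X\mid C,\Pi)$. Hence $\mathsf I(G_T;Z_T,X\mid W)\le2kt/p$. Symmetrically, $\mathsf I(Z_T;G_T,X\mid W)\le2kt/p$. Thus
$$\mathrm{KL}(P\|\tilde P)=\mathsf I(G_T;Z_T,X\mid W)+\mathsf I(Z_T;X\mid W)\le4kt^{-5},$$
and Pinsker's inequality finishes the proof. ∎

### C. Proof of Lemma 2

Assume $\|F\|_{C^2}\le1$. Let $S_-,S_T,S_+$ be the sums of $z_ig_i^\top$ over the rows before, in and after $T$. Put
$$\Delta=S_T/\tau,\qquad X'=X-\Delta,\qquad N=\sum_{i\in T}\tilde z_i\tilde g_i^\top .$$
Under $P$, the matrix $\Delta$ is independent of $X$. Its entries are centered and sub-Gaussian with variance proxy $K^4t^{-1/2}$, by Hoeffding's lemma.

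Introduce a second experiment $P'$. It runs the same protocol, but with $C=S_-+S_+-\tau X'$, where now $X'\sim\nu$ is independent of $(Z,G,T)$. The matrix $X$ is still defined by (3), and the innovations are the same functions as before. Comparing the conditional densities of $C$ gives
$$\frac{dP'}{dP}=\frac{\nu(X-\Delta)}{\nu(X)},\qquad \mathrm{KL}(P'\|P)=\tfrac12\mathbb E\langle\Delta,V^{-1}\Delta\rangle=O^*(1).\tag{5}$$
We compute $\mathbb E'\langle N,F(X')\rangle$ in two ways.

*Step 1: The expectation is small.* Let $W'=(W,S_-,S_+)$, which determines $X'$. Under $P'$, condition on $(T,Z_-,G_+,S_-,S_+,C)$. The value of $S_-$ constrains only $G_-$, and the value of $S_+$ constrains only $Z_+$. The value of $C$ carries no further information about $(Z,G)$. So $Z$ and $G$ are conditionally independent. By (F1), they are also independent given $W'$. Therefore
$$\mathbb E'[N\mid W']=\sum_{i\in T}\bar z_i\bar g_i^\top,\qquad \bar z_i=\mathbb E'[\tilde z_i\mid W'],\quad \bar g_i=\mathbb E'[\tilde g_i\mid W'].$$

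Under $P(\cdot\mid W)$, the $\tilde g_i$ are martingale differences in decreasing order of $i$, with norm at most $\ell=2K\sqrt D$. Hence, for fixed vectors $\lambda_i$,
$$\ln\mathbb E\Big[e^{\sum_i\langle\lambda_i,\tilde g_i\rangle}\,\Big|\,W\Big]\le\frac{\ell^2}2\sum_i\|\lambda_i\|^2 .$$
Applying (F2) with $\lambda_i=\bar g_i/\ell^2$ gives
$$\sum_i\|\bar g_i\|^2\le2\ell^2\,\mathrm{KL}\big(P'_{G_T\mid W'}\,\|\,P_{G_T\mid W}\big).$$
The $P'$-mean of this divergence is at most the entropy of $(S_-,S_+)$ given $T$, plus $\mathrm{KL}(P'\|P)$. It is thus $O^*(1)$. The same argument applies to the $\bar z_i$. Since $\|\bar z_i\bar g_i^\top\|\le(\|\bar z_i\|^2+\|\bar g_i\|^2)/2$, we obtain
$$\mathbb E'\langle N,F(X')\rangle=O^*(1).\tag{6}$$

*Step 2: Moments under $\tilde P$.* By conditional independence and the orthogonality of martingale differences, $\tilde{\mathbb E}[N\mid W,X]=0$ and $\tilde{\mathbb E}\|N\|^2=O^*(t)$. Moreover, for any fixed matrix $Y$,
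$$\tilde{\mathbb E}[\langle S_T,Y\rangle N\mid W,X]=\sum_{i,l\in T}\mathbb E[\tilde z_iz_l^\top\mid W]\;Y\;\mathbb E[g_l\tilde g_i^\top\mid W]=t\,\Sigma(Y).\tag{7}$$
Indeed, the first factor vanishes for $l<i$, and the last vanishes for $l>i$. Since $\|N\|=O^*(t)$ always, Lemma 1 also gives $\mathbb E\|N\|^2=O^*(t)$.

*Step 3: Expansion of the likelihood ratio.* For $0\le s\le1$ put
$$w_s=\frac{\nu(X-s\Delta)}{\nu(X)},\qquad\phi(s)=w_sF(X-s\Delta).$$
By (5), the left side of (6) equals $\mathbb E\langle N,\phi(1)\rangle$. Differentiation gives
$$\phi'(0)=\langle V^{-1}X,\Delta\rangle F(X)-DF(X)\Delta,$$
$$\|\phi''(s)\|\le O^*(1)\,\|\Delta\|^2\,(1+\|X-s\Delta\|^2)\,w_s .$$
Integrating over $X$ first,
$$\mathbb Ew_s^4=\mathbb E\,e^{6s^2\langle\Delta,V^{-1}\Delta\rangle}\le\mathbb E\,e^{6K^4\|\Delta\|^2}\le2.$$
The last inequality holds for large $a$, by Jensen's inequality over the $D^2$ sub-Gaussian entries of $\Delta$. Also $\mathbb E\|\Delta\|^{16}=O^*(t^{-4})$. Hölder's inequality now gives $\mathbb E\|\phi''(s)\|^2=O^*(t^{-1})$. By Taylor's formula, Cauchy–Schwarz and Step 2,
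$$\mathbb E\langle N,\phi(1)\rangle=\mathbb E\Upsilon+O^*(1),\qquad\Upsilon=\langle N,\phi(0)+\phi'(0)\rangle .$$

The variable $\Upsilon$ is a function of $(W,Z_T,G_T,X)$, and $|\Upsilon|\le O^*(t^{5/4})(1+\|X\|)$. The pair $(W,X)$ has the same law under $P$ and $\tilde P$. By Cauchy–Schwarz and Lemma 1,
$$|\mathbb E\Upsilon-\tilde{\mathbb E}\Upsilon|\le(\mathbb E\Upsilon^2+\tilde{\mathbb E}\Upsilon^2)^{1/2}\,\|P-\tilde P\|_1^{1/2}=O^*(1).$$
Finally, Step 2 and the symmetry of $\Sigma$ give
$$\tilde{\mathbb E}\Upsilon=\frac t\tau\,\mathbb E\big[\langle V^{-1}X,\Sigma F\rangle-\operatorname{div}(\Sigma F)\big]=-t^{1/4}\,\mathbb E\,\mathcal L(\Sigma F).$$
Comparison with (6) proves the lemma. ∎

### D. Proof of Lemma 3

For a value $w$ of $W$ and $i\in T$, define the entropy deficit
$$\delta_i^G(w)=D\ln(2K+1)-\mathsf H\big(g_i\mid W=w,\,(g_l)_{l\in T,\,l>i}\big)\ge0,$$
and define $\delta_i^Z$ symmetrically. Conditioning on all of $Z$ only increases the mean of $\delta_i^G$. With that conditioning, the mean deficits of all $p$ rows sum to
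$$\mathsf H(G)-\mathsf H(G\mid Z,C,\Pi)\le k+\mathsf I(G;\Pi\mid Z,C),$$
where we used (4). For a uniformly random $i\in T$ we therefore have
$$\mathbb E[\delta_i^G+\delta_i^Z]\le(2k+\mathrm{IC})/p\le D\ln K/128.\tag{8}$$

Add to $g_i$ an independent uniform point of the unit cube. The Gaussian maximum-entropy bound then shows that the entropy in $\delta_i^G$ is at most $\frac12\ln\det(2\pi e(B_i+I/12))$. Suppose $B_i$ has exactly $q$ eigenvalues below $1$. Since $\operatorname{tr}B_i\le DK^2$, the product of the other eigenvalues is at most $K^{2(D-q)}e^D$. The entropy is then at most $(D-q)\ln K+2D$. If $q>D/16$ and $\ln K\ge64$, it follows that $\delta_i^G\ge D\ln K/32$. The same holds for $A_i$ and $\delta_i^Z$.

Call row $i$ *good* if each of $A_i,B_i$ has at most $D/16$ eigenvalues below $1$. By (8), a random row of $T$ is good with probability at least $3/4$. Let $\mathcal R$ be the event that at least half the rows of $T$ are good. Then $P(\mathcal R)\ge1/2$.

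With $\Sigma^+$ the pseudo-inverse, the average of $\operatorname{tr}(\Sigma^+\Sigma_i)$ over $T$ is at most $D^2$. So on $\mathcal R$ some good row has $\operatorname{tr}(\Sigma^+\Sigma_i)\le2D^2$, which implies $\Sigma_i\preceq2D^2\Sigma$. Take the first such row. For each of $A_i$ and $B_i$, form the span of the eigenvectors with eigenvalue at least $1$, and let $\mathcal U$ be the intersection of the two spans. Its codimension is at most $D/8=r/4$. The projector $\mathcal Q(Y)=P_{\mathcal U}YP_{\mathcal U}$ satisfies
$$\mathcal Q\preceq\Sigma_i\preceq2D^2\Sigma .$$

Put $\lambda=t^{-1/4}$. Then
$$(\Sigma+\lambda)^{-1}\mathcal Q\,(\Sigma+\lambda)^{-1}\preceq2D^2\,\Sigma(\Sigma+\lambda)^{-2}\preceq2D^2/\lambda .$$
For $F$ as in the statement, the field $F_\lambda=(\Sigma+\lambda)^{-1}F$ therefore has norm $O^*(t^{1/8})\|F\|_{C^2}$. Write $F=\Sigma F_\lambda+\lambda F_\lambda$. Apply Lemma 2 to the first term. For the second, use the trivial bound $\mathbb E\,\mathcal LF_\lambda=O^*(1)\|F_\lambda\|_{C^2}$. Both contributions are $O^*(t^{-1/8})\|F\|_{C^2}$. ∎

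### E. Proof of Lemma 4

(a) The number $1/\|M^{-1}e_1\|$ is the distance from the first row of $M$ to the span of the others. It is distributed as $|\gamma|$ with $\gamma\sim\mathcal N(0,1)$, which gives the tail bound. The blocks of $x^0=(u,v)$ satisfy $v=\rho M^\top u$ and $u=u(M)$. Hence
$$\|x^0\|^2=r\,e_1^\top(I+\rho^2MM^\top)^{-1}e_1\le\eta^2\|M^{-1}e_1\|^2 .$$

(b) Let $\xi$ be a left singular vector for $\sigma_{\min}(M)$. Up to sign it is uniform on the sphere and independent of the singular values. In particular, $P(\sqrt r|\xi_1|\le s)\le s$ for all $s>0$.

As in [17], use $\|M^{-1}e_1\|\ge|\xi_1|/\sigma_{\min}(M)$, the event $\sqrt r|\xi_1|\ge1/2$, and part (a). They give $P(\sigma_{\min}(M)\le s/\sqrt r)\le4s$. When $\sigma_{\min}(M)\le2/\rho$, we have $\|u(M)\|\ge\sqrt r|\xi_1|/5$. The probability in (b) is thus at most $8\eta\cdot55\eta$.

(c) Put $q=r-2\lfloor r/4\rfloor\ge r/2$. Choose $U\in\mathbb R^{r\times q}$ with orthonormal columns that lie in the range of $P_1$ and are orthogonal to the range of $M(I-P_2)$. Complete it to an orthogonal matrix $[U,U_\perp]$. Then $U^\top M^*=U^\top\Gamma P_2$. The matrix $U_\perp^\top M^*$ is independent of $U^\top\Gamma$, because $U^\top P_1U_\perp=0$.

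Let $H\in\mathbb R^{r\times q}$ have orthonormal columns in the kernel of $U_\perp^\top M^*$. Factor $P_2H=QR$, where $Q$ has orthonormal columns and $\|R\|_{\rm op}\le1$. Then
$$\sigma_{\min}(M^*)\le\sigma_{\min}(U^\top\Gamma QR)\le\sigma_{\min}(\Gamma_q),$$
where $\Gamma_q=U^\top\Gamma Q$ is a standard Gaussian $q\times q$ matrix.

Let $g$ be the last row of $\Gamma_q$ and $Y$ the matrix of its other rows. Put $w=(-(YY^\top)^{-1}Yg,\,1)$. Then $\|w^\top\Gamma_q\|$ is distributed as $|\gamma|$ and is independent of $w$. For a fixed unit vector $v$, the variable $1/v^\top(YY^\top)^{-1}v$ has the $\chi^2_2$ law [18, Thm. 3.2.12]. Consequently $\|w\|^2$ is distributed as $1+\chi^2_{q-1}/\chi^2_2$ with independent chi-squares. For $q=1$ this reads $w=1$.

It follows that $\mathbb E\|w\|^{-2}=2/(q+1)$, so $\|w\|\ge\sqrt q/2$ with probability at least $1/2$. For $s\le1$,
$$P(\sigma_{\min}(\Gamma_q)\le s/\sqrt q)\ge\tfrac12P(|\gamma|\le s/2)\ge s/6 .$$
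Take $s=\eta\sqrt{q/r}$. ∎

### F. Proof of Proposition 1

Suppose $\mathrm{IC}\le pr\ln K/200$. Let Alice send one more bit, indicating the event $\mathcal A=\{\|\hat u\|\le10\eta\}$. Lemma 3 applies to the extended protocol, and $\mathcal A$ is $W$-measurable. Lemma 4(a) gives $P(\mathcal A^c)\le1/9+\eta^2\le1/8$. Hence $P(\mathcal A\cap\mathcal R)\ge3/8$.

Mollify the indicator of $\{\sigma_{\min}\le1.5/\rho\}$ with a smooth product kernel supported on the cube $[-1/(2\rho r),1/(2\rho r)]^{r\times r}$. This gives $f:\mathbb R^{r\times r}\to[0,1]$ whose first three derivatives are $O^*(1)$. It equals $1$ where $\sigma_{\min}\le1/\rho$ and $0$ where $\sigma_{\min}>2/\rho$. By Lemma 4(b),
$$\mathbb E[1_{\mathcal A\cap\mathcal R}f(M)]\le441\eta^2.\tag{9}$$

On $\mathcal R$, let $P_1$ and $P_2$ project onto $\{v:(v,0)\in\mathcal U\}$ and $\{v:(0,v)\in\mathcal U\}$ respectively. Both have corank at most $r/4$. Define $M^*$ as in Lemma 4(c), with a fresh $\Gamma$. Then
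$$\mathbb E[1_{\mathcal A\cap\mathcal R}f(M^*)]\ge\tfrac38\cdot\tfrac\eta9=\tfrac\eta{24}.\tag{10}$$

To compare (9) and (10), put
$$M_s=M+P_1\big((e^{-s}-1)M+\sqrt{1-e^{-2s}}\,\Gamma\big)P_2,$$
$$F_1(M)=\int_0^\infty e^{-s}\,\mathbb E_\Gamma\big[P_1\nabla f(M_s)P_2\big]\,ds .$$
The path $M_s$ realizes the Ornstein–Uhlenbeck semigroup on the block selected by $P_1,P_2$. Integrating its generator over $s$ gives
$$\mathbb E_\Gamma f(M^*)-f(M)=\operatorname{div}F_1(M)-\langle M,F_1(M)\rangle .$$

Define the field
$$F(X)=1_{\mathcal A\cap\mathcal R}\,\mathcal J\big(F_1((X_{12}-X_{21}^\top)/2)\big).$$
It has norm $O^*(1)$ and satisfies $F=P_{\mathcal U}FP_{\mathcal U}$. The map $\mathcal J$ doubles inner products, and $V=2$ on its range. Therefore
$$\mathcal LF=1_{\mathcal A\cap\mathcal R}\big(\operatorname{div}F_1(M)-\langle M,F_1(M)\rangle\big).$$
By Lemma 3, the left sides of (9) and (10) differ by $O^*(t^{-1/8})$. This is less than $\eta^2$ when $a$ and $K_0$ are large. Since $\eta/24>442\eta^2$, we have a contradiction. ∎

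### G. Proof of Theorem 2

We may assume $m/2\le|\mathcal S|<m$. Form $L=\lfloor|\mathcal S|/2\rfloor$ disjoint pairs of leaders in $\mathcal S$. Then $L\ge|\mathcal S|/3\ge m/6$.

Let $p=t^6$ be the largest sixth power not exceeding $n(m-|\mathcal S|)$. Put
$$K=\lfloor t^{1/a}\rfloor,\qquad\kappa_0=3\eta^{-4},\qquad r=\lfloor\min\{d,K,\kappa/\kappa_0\}\rfloor .$$
For large $n_0$, condition (2) holds, $p\ge n(m-|\mathcal S|)/2$, and $K\ge n^{1/(7a)}$.

*Step 1: The games.* Call $X$ *admissible* if
$$\|M\|_{\rm op}\le\eta^{-3}\sqrt r,\qquad\|M^{-1}e_1\|\le\eta^{-3},\qquad\rho K^{-2}\|\Xi\|\le\eta^4 .$$
By $\mathbb E\|M\|_{\rm op}\le2\sqrt r$, Lemma 4(a) and Markov's inequality, this fails with probability at most $4\eta^3$. For the pairs $\iota=1,\dots,L$, draw independent triples $(Z_\iota,G_\iota,C_\iota)$ as in (3), each conditioned on admissibility.

Let $u_\iota$ and $v_\iota$ be the first $r$ coordinates of the two leaders of pair $\iota$, and let $x_\iota=(u_\iota,v_\iota)$. Select $p$ follower coordinates outside $\mathcal S$ and collect them in $y\in\mathbb R^p$. Give them the coordinatewise separable cost
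$$\tfrac12\Big\|y-\sum_\iota Z_\iota x_\iota\Big\|^2 .$$
All other follower coordinates minimize half their square. Unpaired leaders have cost $\|x^j\|^2$.

For a pair $(j,j')$, drop the index $\iota$ and write $G=[G^{(1)},G^{(2)}]$ in blocks of $r$ columns. With $\alpha=\eta^2/2$, set
$$\theta^j=\|x^j\|^2+\frac{2\rho}\tau\big(y^\top G^{(2)}v-u^\top C_{12}v\big)-2\alpha\sqrt r\,e_1^\top u,$$
$$\theta^{j'}=\|x^{j'}\|^2+\frac{2\rho}\tau\big(y^\top G^{(1)}u-v^\top C_{21}u\big).$$
The nodes in $\mathcal S$ depend only on the $G_\iota$ and $C_\iota$. The other nodes depend only on the $Z_\iota$. Assumption 1 holds for large $n$, because $p\le n^2$, $K\le n^{1/3}$ and $\rho\le\tau$.

Other pairs enter $\Phi^j$ only through terms that do not involve $x^j$. By (1) and (3), the pseudo-gradient on the coordinates of the pair is
$$2\big(u+\rho X_{12}v-\alpha\sqrt r\,e_1,\ \ v+\rho X_{21}u\big)=2\big((I+\rho\mathcal J(M)+E)x_\iota-\alpha\sqrt r\,e_1\big),$$
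where $\|E\|_{\rm op}\le\eta^4$. On all remaining coordinates it is $2x$. Since $\mathcal J(M)$ is skew-symmetric, $\Psi$ is $1$-strongly monotone. Its Lipschitz constant is at most $3+2r\eta^{-4}\le\kappa$. So Assumption 2 holds.

By Lemma 4(a), $\|x^0\|\le\eta^{-2}$. The zero of the displayed map, divided by $\alpha$, is within $2\eta^4\|x^0\|\le2\eta^2$ of $x^0$. The zero of $\Psi$ therefore lies in $\Omega$ and is the SE. In particular,
$$\|u_\iota^\diamond/\alpha-u(M_\iota)\|\le2\eta^2.\tag{11}$$

*Step 2: Accuracy on a random pair.* Alice simulates $\mathcal S$ and Bob simulates the other nodes. They run the protocol independently $k_1$ times, where $k_1$ is a large absolute constant. Alice keeps an output for $\mathcal S$ that lies within $2\varepsilon_0\sqrt m$ of more than half of her $k_1$ outputs, if there is one. With probability at least $1-\eta^3$, she obtains an output with error at most $3\varepsilon_0\sqrt m$.

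On this event, at most $36\varepsilon_0^2m/(\alpha\eta)^2$ pairs have error above $\alpha\eta/2$. For small $\varepsilon_0$ this number is at most $\eta^3L$. By (11), for a uniformly random $\iota$, Alice estimates $u(M_\iota)$ within $\eta$ with probability at least $1-2\eta^3$. Given the public coins, the transcript has entropy at most $k_1\mathrm{bits}(\mathcal S)$.

*Step 3: Direct sum.* We build a protocol for a single instance $(Z,G,C)$. The parties publicly draw a uniform $\iota$ and place the instance there. They also publicly draw $Z_{<\iota}$, $G_{>\iota}$ and all other $C_{\iota'}$. Alice privately samples $G_{<\iota}$ and Bob privately samples $Z_{>\iota}$, from the correct conditional laws. They then run Step 2.

Suppose first that the instance is conditioned on admissibility. Let boldface denote the collection over all pairs. Since the pairs are independent,
$$\sum_\iota\mathsf I(G_\iota;\Pi\mid Z_{\le\iota},G_{>\iota},\mathbf C)\le\sum_\iota\mathsf I(G_\iota;\Pi\mid\mathbf Z,G_{>\iota},\mathbf C)=\mathsf I(\mathbf G;\Pi\mid\mathbf Z,\mathbf C)\le k_1\mathrm{bits}(\mathcal S).$$
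The symmetric bound holds for the $Z_\iota$. The single-instance information cost is therefore at most $2k_1\mathrm{bits}(\mathcal S)/L$.

Now remove the conditioning on the instance, extending the node programs arbitrarily wherever they are undefined. The failure probability is at most $6\eta^3<\eta^2$. To bound the information cost, condition each of its two terms on the indicator of admissibility, which changes the term by at most $\ln2$. On the inadmissible event, bound the term by $pD\ln(2K+1)$. This gives
$$\mathrm{IC}\le2+\frac{2k_1\mathrm{bits}(\mathcal S)}L+8\eta^3pD\ln(2K+1).$$
The first and last terms together are less than $pr\ln K/400$. Proposition 1 now yields
$$\mathrm{bits}(\mathcal S)\ge\frac{L\,p\,r\ln K}{800k_1}.$$
Substituting the bounds on $L$, $p$, $r$ and $K$ proves the theorem. ∎

### H. Proof of Theorem 3

By Theorem 1, each node addresses $O(\mathsf b)$ bits to each other node. Routing along shortest paths gives all three upper bounds. The lower bounds in parts 1 and 2 are instances of Theorem 2.

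For part 3 we use Bourgain's embedding theorem in its $\ell_1$ form [19]. It provides weights $\lambda_{\mathcal S}\ge0$ such that, for all $j,h$,
$$\frac{\mathrm{dist}(j,h)}{O(\log m)}\le\sum_{\mathcal S\text{ separating }j,h}\lambda_{\mathcal S}\le\mathrm{dist}(j,h).$$
The cuts containing a given link have total weight at most $1$. Therefore
$$\sum_e\mathrm{bits}(e)\ge\sum_{\mathcal S}\lambda_{\mathcal S}\,\mathrm{bits}(\mathcal S)\ge c\,\mathsf b\sum_{\mathcal S}\lambda_{\mathcal S}|\mathcal S|(m-|\mathcal S|)=\Omega\Big(\frac{\mathcal W(\mathcal G)\,\mathsf b}{\log m}\Big).$$
∎
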